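\documentclass[aps,prl,reprint,amsmath,amssymb,nofootinbib]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathbb{I}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\prlheading}[1]{\par\medskip\noindent\textit{\textbf{#1.}}\textbf{---}\ignorespaces}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{Universal conversion of distillable entanglement into mixed and multipartite targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

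\begin{abstract}
We show that independent copies of an unknown distillable state can be converted by local operations and classical communication into any prescribed finite-dimensional target, pure or mixed, at the rate that would be optimal if the input were known. The number of parties is arbitrary, the input may be infinite-dimensional, and the trace-distance error of the whole output vanishes. If the target is pure or is itself distillable, the result holds for every input state. This extends the universal distillation theorem, which concerns two parties, finite dimension, and the ebit as target. The main new tool is a feedback protocol that erases an unknown deviation, slightly larger than $N^{-1/2}$, from $N$ copies of a full-rank state while consuming only $O(N^{2/3}\log^2N)$ ebits per party. Under the same assumptions, we also determine the worst-case conversion rate of any compact family of inputs.
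\end{abstract}

\maketitle

\prlheading{Introduction}
The asymptotic theory of entanglement compares states through the rate $R(\rho\to\sigma)$ at which copies of $\rho$ can be turned into copies of $\sigma$ by local operations and classical communication (LOCC)~\cite{BDSW,BPRST}. The protocol in this definition is tailored to $\rho$, and one may ask whether a single protocol can be optimal for all inputs at once. Such universal protocols were found for bipartite pure states~\cite{MH} and for distillation at the hashing rate~\cite{BBJ,Rizzo}. Recently, Tirone, Mele, Giovannetti, and Lami~\cite{TMGL} and, independently, Takagi \emph{et al.}~\cite{Takagi} proved that the full distillable entanglement is universally achievable. Their theorem treats two parties, a fixed finite dimension, and the ebit as target, and Ref.~\cite{TMGL} leaves the multipartite case open. For general targets, universality has been established under asymptotically non-entangling operations~\cite{LRT}, which form a much larger class than LOCC.

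In this work we prove universality under LOCC for any number of parties and any finite-dimensional target $\sigma$. One protocol attains $R(\rho\to\sigma)$ on identical, independent copies of every distillable state $\rho$, in finite or infinite dimension. When $\sigma$ is pure or distillable, it does so on every state $\rho$. The targets of this last kind include GHZ states, $W$ states, and all entangled two-qubit states.

This does not follow by distilling ebits and rebuilding the target from them. That route can lose a constant factor even when $\rho=\sigma$, both for bipartite mixed states~\cite{VDC} and for multipartite pure states~\cite{LPSW}. Nor is it enough to estimate the input and then treat it as known. Tomography on $o(n)$ of the $n$ copies leaves an uncertainty much larger than $n^{-1/2}$, and $n$ copies reveal a deviation of that size. For ebits, hashing removes the resulting errors. For a full-rank target there are no defective copies to locate, since the deviation appears only in collective statistics.

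We remove this deviation by weak collective measurements followed by feedback. The feedback is tuned so that the noise it adds, together with the back-action of the measurements, reproduces the fluctuations of the target. We show that the whole process can be run by distant parties with a sublinear amount of entanglement.

Two other parts of the proof come from earlier work. Schmitt and Sutter~\cite{SS} used Grover search to convert a \emph{known} bipartite state into a nearby one at a small ebit cost, and we adapt their method to several parties. The selection of a protocol from a slowly growing menu follows Ref.~\cite{TMGL}. A different kind of uncertainty, in which a known state is supplied with a sublinear number of defects, is studied in Refs.~\cite{Datta,MR}.

\prlheading{Preliminaries}
There are $m\ge2$ parties. The input $\rho$ is a state on a tensor product of $m$ separable Hilbert spaces, of finite or infinite dimension. The target $\sigma$ is a known $m$-partite state of finite total dimension $D\ge2$. We write $T(\alpha,\beta)\coloneqq\frac12\norm{\alpha-\beta}_1$, and $B_r(\beta)$ for the set of states $\alpha$ with $T(\alpha,\beta)<r$. The symbol $\log$ denotes the binary logarithm.

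For a nonempty family $\XX$ of inputs, let $\hat R(\XX\to\sigma)\in[0,\infty]$ be the supremum of all $R\ge0$ for which some LOCC channels $\Lambda_n$ satisfy
\begin{equation}
\lim_{n\to\infty}\sup_{\rho\in\XX}
T\bigl(\Lambda_n(\rho^{\otimes n}),\sigma^{\otimes\ceil{Rn}}\bigr)=0 .
\label{eq:rate}
\end{equation}
The usual rate is $R(\rho\to\sigma)\coloneqq\hat R(\{\rho\}\to\sigma)$. For two parties and the ebit $\Phi_2$ as target, it is the distillable entanglement.

A state is \emph{distillable} if, for any two of the parties and any accuracy, finitely many copies of it can be turned into an ebit between those two by an LOCC in which all parties take part. We call the pair $(\rho,\sigma)$ \emph{admissible} if at least one of the following holds: $\rho$ is distillable, $\sigma$ is distillable, or $\sigma$ is pure.

A \emph{variable-length} protocol announces an integer $L\ge0$ and outputs $L$ copies of the target system. All other classical records are discarded. We write $\omega_L$ for the output state conditioned on $L$.

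Our subroutines consume entanglement, which is later distilled from the input. A \emph{star} consists of one ebit between party $1$ and each other party. A protocol of \emph{cost} $Q$ is an LOCC protocol assisted by at most $Q$ stars.

\prlheading{Blind repair}
The first result converts an unknown state near $\beta$ into $\beta$ itself, without losing any copies.

\begin{thm}[Blind repair]
\label{thm:repair}
There is an absolute constant $c$ with the following property. For every $m$-partite state $\beta$ of finite total dimension $D\ge2$ and every $\eta\in(0,1/8]$, there are protocols $\mathcal P_N$ of cost $c\,\eta^{1/3}N\log D$ such that
\begin{equation}
\lim_{N\to\infty}\sup_{\alpha\in B_\eta(\beta)}
T\bigl(\mathcal P_N(\alpha^{\otimes N}),\beta^{\otimes N}\bigr)=0 .
\end{equation}
\end{thm}

For two parties and known $\alpha$, a statement of this form is Lemma~2.1 of Ref.~\cite{SS}, with a better power of $\eta$. What we need is that $\mathcal P_N$ is independent of $\alpha$, and that the cost depends on $\beta$ only through $\log D$. Independence of $\alpha$ comes from the next lemma.

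\begin{lemma}[Erasure]
\label{lem:erasure}
Let $\gamma$ be a finite-dimensional $m$-partite state of full rank. There are protocols $\mathcal E_N$ of cost $O(N^{2/3}\log^2N)$ such that
\begin{equation}
T\bigl(\mathcal E_N(\alpha^{\otimes N}),\gamma^{\otimes N}\bigr)=O(N^{-1/24}\log N)
\end{equation}
for all states $\alpha$ with $\norm{\alpha-\gamma}_1\le N^{-11/24}$. The implied constants depend only on $\gamma$.
\end{lemma}

All proofs are in the Supplemental Material below. To describe the erasure protocol, put $t=N^{-1/6}$. In each round the parties draw an observable $H$ with $\Tr[\gamma H]=0$ from a fixed list. They measure $N^{-1/2}\sum_jH^{(j)}$ with strength $t$, where $H^{(j)}$ acts on copy $j$, and obtain a sign $s$. They then replace a few random copies by fresh ones, chosen so that the one-copy state moves by approximately
\begin{equation}
-\frac{st}{\sqrt N}\Bigl(\frac{\gamma H+H\gamma}{2}+\gamma^{1/2}H\gamma^{1/2}\Bigr).
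\end{equation}
With this gain, the leading correlations created by the measurement and by the feedback cancel on average. The state stays close to a tensor power, and its deviation from $\gamma$ shrinks by a factor $1-\Theta(t^2)$. Each round needs coherent access to a single copy only $O(t\sqrt N)$ times.

Feedback from weak collective measurements goes back to Lloyd and Slotine~\cite{LS}. Our picture of the deviation as a displacement of finitely many collective modes comes from quantum local asymptotic normality~\cite{KG}, although the proof does not use that theory.

The radius $N^{-11/24}$ is large enough to be reached by tomography on $o(N)$ copies. To prove Theorem~\ref{thm:repair}, we therefore estimate $\alpha$, apply a channel that sends the estimate to a full-rank state $\gamma$ near $\beta$, erase the estimation error, and convert $\gamma$ into $\beta$.

\prlheading{Universal conversion}
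Blind repair extends the local robustness lemma of Ref.~\cite{TMGL} to general targets.

\begin{lemma}[Local robustness]
\label{lem:robust}
If $(\rho,\sigma)$ is admissible and $0<R<R(\rho\to\sigma)$, then $\hat R(B_r(\rho)\to\sigma)>R$ for some $r>0$.
\end{lemma}

In particular, $R(\,\cdot\to\sigma)$ is lower semicontinuous at every $\rho$ for which $(\rho,\sigma)$ is admissible. We can now state the main result.

\begin{thm}[Universal conversion]
\label{thm:main}
Fix the input space and a finite-dimensional $m$-partite target $\sigma$. There are variable-length LOCC protocols $\mathcal U_n$, independent of the input state, which behave as follows on $\rho^{\otimes n}$.
\begin{enumerate}
\item[(i)] The error vanishes uniformly over all inputs:
\begin{equation}
\lim_{n\to\infty}\sup_\rho\ \mathbb E\,T\bigl(\omega_L,\sigma^{\otimes L}\bigr)=0 .
\end{equation}
\item[(ii)] If $\rho$ is distillable, or if $\sigma$ is pure or distillable, then for every $R<R(\rho\to\sigma)$,
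\begin{equation}
\lim_{n\to\infty}\Pr[L\ge Rn]=1 .
\end{equation}
\end{enumerate}
\end{thm}

In case (ii), keeping the first $\ceil{Rn}$ outputs gives $\sigma^{\otimes\ceil{Rn}}$ with vanishing error. No rate above $R(\rho\to\sigma)$ is possible even when $\rho$ is known. Theorem~3 of Ref.~\cite{TMGL} is the case $m=2$, $\sigma=\Phi_2$, with a finite-dimensional input.

The protocol combines routines of the following form. A fixed LOCC map sends $k$ input copies to a state within $\eta$ of $\sigma^{\otimes\ell}$. It is run on many blocks, and Theorem~\ref{thm:repair} is applied with $\beta=\sigma^{\otimes\ell}$. The repair costs $c\,\eta^{1/3}\log D$ stars per output copy, whatever the value of $\ell$. For small $\eta$, admissibility lets the parties distill the required entanglement from a small fraction of the input. To choose a routine, they try the first few entries of a countable menu on $o(n)$ copies. Only the finite-dimensional \emph{outputs} of these trials are estimated, so the dimension of the input plays no role.

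\prlheading{Worst-case family conversion}
The same protocol is optimal when the input is promised to lie in a given family. This extends Theorem~4 of Ref.~\cite{TMGL}.

\begin{thm}[Worst-case conversion]
\label{thm:family}
Let $\XX$ be a nonempty family whose closure $\bar\XX$ is compact, as is automatic in finite dimension. If $(\rho,\sigma)$ is admissible for every $\rho\in\bar\XX$, then
\begin{equation}
\hat R(\XX\to\sigma)=\min_{\rho\in\bar\XX}R(\rho\to\sigma).
\end{equation}
\end{thm}

For noisy versions of the target itself, the construction gives an explicit yield.

\begin{corollary}[Purification]
\label{cor:yield}
For every finite-dimensional $\sigma$ that is pure or distillable, there is a constant $c_\sigma$ such that $\hat R(B_\eta(\sigma)\to\sigma)\ge1-c_\sigma\eta^{1/3}$ for all $\eta>0$.
\end{corollary}

Miyake and Briegel~\cite{MB} asked whether hashing has a counterpart for non-stabilizer states such as the $W$ state. Corollary~\ref{cor:yield} provides a protocol that, like hashing, has yield tending to one as the noise vanishes.

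\prlheading{Discussion}
For admissible pairs, a description of the input does not increase the asymptotic LOCC conversion rate. The proof needs no formula for this rate, and none is known in general.

We do not settle the case in which $\sigma$ is mixed and neither state is distillable. The output of our protocol is still correct there, by part (i) of Theorem~\ref{thm:main}, but the input need not supply the entanglement for the repair. Arbitrarily weak assistance suffices. Let each copy of $\rho$ be accompanied by $\ket{\phi}=\sqrt{1-\kappa}\,\ket{0\cdots0}+\sqrt\kappa\,\ket{1\cdots1}$, for any fixed $\kappa\in(0,1)$. Then $\rho\otimes\phi$ is distillable, so one protocol attains at least $R(\rho\to\sigma)$ for every $\rho$. Whether the assistance can be dropped is open.

As in Ref.~\cite{TMGL}, the menu is obtained non-constructively, and we give no bound on the number of copies needed to approach the optimal rate. We have not optimized the exponents in Theorem~\ref{thm:repair} and Lemma~\ref{lem:erasure}.

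\clearpage
\onecolumngrid
\setcounter{secnumdepth}{1}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\large\textbf{Supplemental Material}}
\end{center}

\section{Preliminaries}

We write $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_2$ for the Hilbert--Schmidt norm. We use four results from the literature.

\begin{itemize}
\item[(R1)] \emph{Quantum search}~\cite{BBHT}. Given the standard oracle for a nonzero string $x\in\{0,1\}^b$, one can find an index $j$ with $x_j=1$, with probability at least $1/2$, using $O(\sqrt b)$ oracle calls. By repeating and checking the answer, we obtain for $b\ge2$ a routine with $O(\sqrt b\log b)$ calls that returns either an index with $x_j=1$ or ``none''. If $x\neq0$, it returns ``none'' with probability at most $b^{-3}$. We call one run of this routine a \emph{search}.

\item[(R2)] \emph{Hamiltonian simulation}~\cite{LC,GSLW}. Let $U$ be a unitary on an ancilla and a system such that $A=(\bra0\otimes\id)U(\ket0\otimes\id)$ is Hermitian. Let $\xi>0$ and $\varepsilon\in(0,1/2)$. There is a circuit with $O(\xi+\log(1/\varepsilon))$ controlled uses of $U$ and $U^\dagger$, and with all other gates acting on ancillas only, whose block with all ancillas in $\ket0$ is within $\varepsilon$ of $e^{i\xi A}$ in operator norm. On any input, the circuit thus implements $e^{i\xi A}$ up to trace distance $\sqrt{2\varepsilon}$.

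\item[(R3)] \emph{Distillation near an ebit} (Lemma~2 of Ref.~\cite{TMGL}, for the state $\Phi_2$ and rate $1/2$). There are a constant $r_0>0$ and LOCC maps that send $\zeta^{\otimes 2Q}$ to $\Phi_2^{\otimes Q}$ with error tending to zero as $Q\to\infty$, uniformly over two-qubit states $\zeta\in B_{r_0}(\Phi_2)$.

\item[(R4)] \emph{Assisted distillation}~\cite{HOW}. From copies of a finite-dimensional multipartite pure state, two parties can distill ebits, with the LOCC help of the others, at a rate equal to the least entanglement entropy of a cut that separates them. Hence a pure state that is entangled across every cut is distillable.
\end{itemize}

\section{Elementary tools}

We use freely that channels contract the trace distance and that $T(\alpha^{\otimes k},\beta^{\otimes k})\le k\,T(\alpha,\beta)$. We need three further facts.

\emph{Pure marginals.} Suppose that a system is divided into $g$ subsystems and that the marginals of $\omega$ are within $\varepsilon$ of pure states $\psi_1,\dots,\psi_g$. The union bound for commuting projectors gives $\Tr[\omega\bigotimes_i\psi_i]\ge1-g\varepsilon$. Therefore
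\begin{equation}
T\Bigl(\omega,\bigotimes\nolimits_i\psi_i\Bigr)\le\sqrt{g\varepsilon}.
\label{eq:marginals}
\end{equation}

\emph{Local tomography.} Let every party apply a fixed informationally complete measurement to each of $N_0$ copies of a finite-dimensional state $\alpha$. The product measurement is informationally complete, so linear inversion gives an average of $N_0$ independent bounded matrices with mean $\alpha$. Passing to a nearest state $\hat\alpha$ at most doubles the error. Thus
\begin{equation}
\mathbb E\norm{\hat\alpha-\alpha}_1^2=O(1/N_0),
\label{eq:tomo}
\end{equation}
with a constant that depends only on the dimensions.

\emph{Queries.} Consider $b$ copies of an $m$-partite system of total dimension $D$. A \emph{query} is a unitary $\sum_{j=1}^b\ketbra j\otimes U_j$, where party $1$ holds the index register and $U_j$ acts on copy $j$ and on a workspace of party $1$. As in Refs.~\cite{BCW,SS}, a query can be implemented exactly at cost
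\begin{equation}
2\ceil{\log b}+2\ceil{\log D}.
\label{eq:query}
\end{equation}
Indeed, party $1$ applies $\ket j\mapsto\ket j^{\otimes m}$ and teleports one index register to each other party. Controlled on the index, each of them swaps its share of copy $j$ with a blank register, which it teleports to party $1$. Party $1$ applies the controlled $U_j$, and the previous steps are undone in reverse order. This restores all auxiliary registers to their initial state. Similarly, replacing one copy by any known state costs $\ceil{\log D}$ stars.

\section{Filtering a known state}

For an operator $0\le G\le\id$ and a state $\tau$, define the channel
\begin{equation}
\mathcal F_{G,\tau}(X)\coloneqq GXG+\Tr[(\id-G^2)X]\,\tau .
\end{equation}
The next lemma uses the geometric-mean form~\cite{RLD} of a construction of Datta and Renner~\cite{DR}.

\begin{lemma}[Existence of a filter]
\label{lem:exists}
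For finite-dimensional states $\alpha,\beta$ there are $G,\tau$ such that $\mathcal F_{G,\tau}(\alpha)=\beta$ and $\Tr[(\id-G^2)\alpha]\le T(\alpha,\beta)$.
\end{lemma}

\begin{proof}
Let $\Sigma\coloneqq\beta+(\alpha-\beta)_+$. Then $\Sigma\ge\alpha$, $\Sigma\ge\beta$, and $\Tr\Sigma=1+T(\alpha,\beta)$. On the support of $\Sigma$ put
\[
G\coloneqq\Sigma^{-1/2}\bigl(\Sigma^{1/2}\beta\,\Sigma^{1/2}\bigr)^{1/2}\Sigma^{-1/2},
\]
and put $G=0$ on its kernel. Since $\Sigma^{1/2}\beta\,\Sigma^{1/2}\le\Sigma^2$ and the square root is operator monotone, $0\le G\le\id$. Also $G\Sigma G=\beta$, so that $G\alpha G\le\beta$ and
\[
\Tr[\beta-G\alpha G]=\Tr[(\id-G^2)\alpha]\le\Tr[(\id-G^2)\Sigma]=T(\alpha,\beta).
\]
Take $\tau$ proportional to $\beta-G\alpha G$, or arbitrary if this operator vanishes.
\end{proof}

We now implement the filter on many copies. The method is that of Schmitt and Sutter~\cite{SS}: dilate the filter to a projector and locate the rare outcomes by quantum search. We include a proof, with a different search schedule, because we need several parties and uniform errors.

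\begin{lemma}[Cost of a filter]
\label{lem:filter}
There is an absolute constant $c_1$ with the following property. For $\eta\in(0,1/2]$ and any $G,\tau$ on an $m$-partite system of total dimension $D\ge2$, there are protocols $\mathcal F_N$ of cost $c_1\eta^{1/3}N\log D$ such that
\[
T\bigl(\mathcal F_N(\alpha^{\otimes N}),\mathcal F_{G,\tau}(\alpha)^{\otimes N}\bigr)\longrightarrow0
\]
for all states $\alpha$ with $\Tr[(\id-G^2)\alpha]\le\eta$. For fixed $\eta$ and $D$, the convergence is uniform in $G$, $\tau$, and $\alpha$.
\end{lemma}

\begin{proof}
We may assume $N\ge b_0\coloneqq\ceil{1/\eta}$. All implied constants in this proof are absolute.

\step{Step 1: reduction to a projective measurement.}
Party $1$ attaches a qubit in the state $\ket0$ to each copy. In block form with respect to this qubit,
\[
\Pi\coloneqq\begin{pmatrix}G&\sqrt{G-G^2}\\ \sqrt{G-G^2}&\id-G\end{pmatrix}
\]
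is a projector. Suppose that we measure $\{\Pi,\id-\Pi\}$ and then measure the qubit. We keep the copy if the outcomes are $\Pi$ and $0$, and otherwise replace it by $\tau$. The first branch has Kraus operator $\bra0\Pi\ket0=G$, so this procedure implements $\mathcal F_{G,\tau}$.

Write $P_0=\Pi$, $P_1=\id-\Pi$, and $P_x=\bigotimes_jP_{x_j}$ for $x\in\{0,1\}^N$. Under the measurement $\{P_x\}$, the bits $x_j$ are independent, and each equals $1$ with probability $\Tr[(\id-G)\alpha]\le\Tr[(\id-G^2)\alpha]\le\eta$. Consider the query that flips a workspace qubit when copy $j$ lies in the range of $P_1$. On the range of $P_x$, it acts as the standard oracle for $x$ and leaves the copies untouched.

\step{Step 2: learning a sparse random string.}
In this step $x$ is a classical random string with the above distribution. Let $b_i\coloneqq2^ib_0$, and let $I$ be the least index with $b_I\ge N$. Pad $x$ with zeros to length $b_I<2N$. At level $i=0,1,\dots,I$, divide the positions into consecutive groups of size $b_i$. In each group, run searches for ones that have not yet been found, until a search returns ``none''. After level $I$, report all positions found.

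Each group at level $i$ runs at most $b_i$ searches while it still contains an unfound one. It therefore ends with an unfound one with probability at most $b_i^{-2}$. In particular, the final report is wrong with probability at most $N^{-2}$. Moreover, the number of unfound ones left in the group is at most $b_i$, so its second moment is at most $1$.

The number of searches in a group is at most one plus the number of unfound ones at its start. At level $0$, the latter is binomial with mean at most $2$. At higher levels, it is the sum of the numbers left in two subgroups. So the number of searches in any group has second moment $O(1)$. Within one level these numbers are independent, because they depend on disjoint parts of $x$ and on separate runs of the search.

By (R1) and Eq.~\eqref{eq:query}, we may charge each search at level $i$ a fixed cost $O(\sqrt{b_i}\,\log^2b_i\,\log D)$. The total cost then has mean
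\[
O(N\log D)\sum_{i\ge0}\frac{\log^2b_i}{\sqrt{b_i}}
=O(N\log D)\sum_{i\ge0}b_i^{-1/3}\le c_0\,\eta^{1/3}N\log D
\]
for an absolute constant $c_0$. Each of the $O(\log N)$ levels contributes a cost with variance $O(N\log^4N\log^2D)$, so the total has standard deviation $O(\sqrt N\log^3N\log D)$. We stop, and report an arbitrary string, if the cost would exceed $2c_0\eta^{1/3}N\log D$. By Chebyshev's inequality, the report differs from $x$ with probability at most
\[
\varepsilon_N=O\bigl(\eta^{-2/3}N^{-1}\log^6N\bigr).
\]

\step{Step 3: acting on the quantum state.}
Run the algorithm of Step~2 with the query of Step~1. After purifying all its measurements and random choices, it is an isometry $\sum_xP_x\otimes\ket{\phi_x}$, where $\ket{\phi_x}$ is the final state of the algorithm on the classical string $x$. Let $\varepsilon(x)$ be the probability of a wrong report in $\ket{\phi_x}$. There is a unit vector $\ket{\phi_x'}$ that reports $x$ with certainty and satisfies $\norm{\phi_x-\phi_x'}^2=2-2\sqrt{1-\varepsilon(x)}\le2\varepsilon(x)$. The isometry $\sum_xP_x\otimes\ket{\phi_x'}$, followed by reading the report, implements the measurement $\{P_x\}$ exactly. On a purification of the input, the outputs of the two isometries differ by a vector of squared norm at most $2\,\mathbb E\,\varepsilon(x)\le2\varepsilon_N$. So the algorithm implements the measurement up to trace distance $\sqrt{2\varepsilon_N}$.

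Finally, party $1$ measures the attached qubits, and the rejected copies are replaced. We allow at most $2\eta N$ replacements, at cost $2\eta N\ceil{\log D}$. After the ideal measurement, the number of rejections is binomial with mean at most $\eta N$, so it exceeds this limit with probability $O(1/(\eta N))$. All these error bounds are independent of $G$, $\tau$, and $\alpha$.
\end{proof}

\section{Proof of Lemma~\ref{lem:erasure} of the main text}

Let $\gamma=\sum_{x=1}^Dp_x\ketbra x$, with $D\ge2$ and least eigenvalue $\lambda>0$. Set
\[
g\coloneqq D^2-1,\qquad t\coloneqq N^{-1/6},\qquad\theta\coloneqq t/\sqrt N=N^{-2/3},\qquad Z\coloneqq\sqrt N(\alpha-\gamma).
\]
The hypothesis reads $\norm Z_1\le N^{1/24}$. Throughout this section, $N$ is sufficiently large in terms of $\gamma$, and in particular $\alpha\ge\lambda\id/2$. Operator remainders $O(\cdot)$ are measured in trace norm, with constants that depend only on $\gamma$.

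\step{Step 1: a uniform Taylor expansion.}
For a traceless complex matrix $W$, not necessarily Hermitian, define
\[
E(W)\coloneqq\bigl(\alpha+W/\sqrt N\bigr)^{\otimes N}.
\]
The Cauchy--Schwarz inequality gives $\norm X_1\le\|\alpha^{1/2}\|_2\|\alpha^{-1/2}X\|_2=\|\alpha^{-1/2}X\|_2$ for every $X$. Since $\Tr W=0$, it follows that
\[
\bigl\|\alpha+W/\sqrt N\bigr\|_1^2\le1+\frac{\Tr[W^\dagger\alpha^{-1}W]}{N},
\qquad\text{and hence}\qquad
\norm{E(W)}_1\le\exp\bigl(\norm W_2^2/\lambda\bigr).
\]
Thus $E$ is a holomorphic map on the traceless matrices that is bounded on each bounded set, uniformly in $N$ and $\alpha$. By Cauchy's estimates, the same holds for its derivatives of each fixed order. For traceless $W,W'$ in a fixed bounded set, we obtain
\begin{align}
E(W)-E(W')&=O(\norm{W-W'}_2),\label{eq:lip}\\
E(W)&=E_0+E_1(W)+\tfrac12E_2(W,W)+O(\norm W_2^3).\label{eq:taylor}
\end{align}
Here $E_0=\alpha^{\otimes N}$, the map $E_1$ is complex linear, and $E_2$ is symmetric and complex bilinear. Both $E_1$ and $E_2$ have norm $O(1)$.

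\step{Step 2: the observables and the gain.}
Let $\mathcal V$ be the real vector space of Hermitian matrices $H$ with $\Tr[\gamma H]=0$. It has dimension $g$. For $H\in\mathcal V$, define the traceless Hermitian matrices
\[
J(H)\coloneqq\tfrac12(H\gamma+\gamma H),\qquad
K(H)\coloneqq\tfrac i2(H\gamma-\gamma H),\qquad
Q(H)\coloneqq\gamma^{1/2}H\gamma^{1/2},\qquad
Y(H)\coloneqq J(H)+Q(H).
\]
The map $Y$ multiplies the entry $H_{xy}$ by $\frac12(\sqrt{p_x}+\sqrt{p_y})^2>0$. So $\Tr[H\,Y(H')]$ is an inner product on $\mathcal V$, and by a dimension count $Y$ maps $\mathcal V$ onto the traceless Hermitian matrices. Choose an orthonormal basis $H_1,\dots,H_g$ consisting of $D-1$ diagonal matrices and, for each $x<y$, the pair
\[
H=\frac{\ket x\!\bra y+\ket y\!\bra x}{\sqrt{p_x}+\sqrt{p_y}},\qquad
H'=\frac{-i\ket x\!\bra y+i\ket y\!\bra x}{\sqrt{p_x}+\sqrt{p_y}} .
\]
Write $J_a=J(H_a)$, and likewise $K_a,Q_a,Y_a$. Expanding $Y^{-1}(Z)$ in this basis gives
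\begin{equation}
\sum_{a=1}^g\Tr[H_aZ]\,Y_a=Z .
\label{eq:drift}
\end{equation}
We also claim that
\begin{equation}
\sum_{a=1}^g\bigl[E_2(K_a,K_a)+E_2(Y_a,Y_a)-2E_2(J_a,Y_a)\bigr]=0 .
\label{eq:balance}
\end{equation}
Since $Y_a=J_a+Q_a$, the summand equals $E_2(K_a,K_a)+E_2(Q_a,Q_a)-E_2(J_a,J_a)$. For diagonal $H_a$ it vanishes, because $K_a=0$ and $Q_a=J_a$. For a pair $H,H'$ as above, put $\mu=(p_x+p_y)/2$ and $\nu=(p_x-p_y)/2$. The maps $J$ and $Q$ multiply both matrices by $\mu$ and by $\sqrt{p_xp_y}$, respectively, while $K(H)=\nu H'$ and $K(H')=-\nu H$. The pair therefore contributes
\[
(\nu^2+p_xp_y-\mu^2)\bigl[E_2(H,H)+E_2(H',H')\bigr]=0 .
\]
This proves Eq.~\eqref{eq:balance}.

\step{Step 3: definition of one round.}
Fix $\kappa\coloneqq\max_a\norm{Y_a}/\lambda$, so that all the operators $\gamma\pm Y_a/\kappa$ are states. One round consists of the following operations.
\begin{enumerate}
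\item Choose $a\in\{1,\dots,g\}$ uniformly, and let $S\coloneqq N^{-1/2}\sum_{j=1}^NH_a^{(j)}$.
\item Perform the measurement with outcomes $s=\pm1$ and Kraus operators $C_s\coloneqq\cos(tS/2-s\pi/4)$. These satisfy $C_{+1}^2+C_{-1}^2=\id$.
\item Replace each copy, independently with probability $\kappa\theta$, by the state $\gamma-sY_a/\kappa$. On one copy this is the channel
\begin{equation}
\mathcal R_s(X)=X+\kappa\theta\,(\gamma\Tr X-X)-s\theta\,Y_a\Tr X .
\label{eq:feedback}
\end{equation}
\end{enumerate}
All classical data are then discarded. Let $\Psi_a$ be the resulting channel for a fixed $a$, and let $\Psi\coloneqq g^{-1}\sum_a\Psi_a$. Neither depends on $\alpha$.

\step{Step 4: the effect of one round.}
Fix $a$ and omit it from $H,J,K,Y$. Put $z\coloneqq\Tr[HZ]$ and $V\coloneqq\Tr[\alpha H^2]$, and note that $t|z|=O(N^{-1/8})$. We have
\[
C_s=\frac12\sum_{u=\pm1}e^{-isu\pi/4}\bigl(e^{iu\theta H/2}\bigr)^{\otimes N}.
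\]
Consequently, with $w\coloneqq(u+v)/2$,
\begin{equation}
\Psi_a(\alpha^{\otimes N})=\frac14\sum_{s,u,v=\pm1}e^{-isw\pi/2}\,\mathcal R_s(X_{uv})^{\otimes N},
\qquad X_{uv}\coloneqq e^{iu\theta H/2}\,\alpha\,e^{iv\theta H/2}.
\label{eq:eight}
\end{equation}
Each of the eight terms is a tensor power, and we express it through $E$.

The operator $\mathcal R_s(X_{uv})$ has trace
\[
\chi_w\coloneqq\Tr[\alpha e^{iw\theta H}]=1+\frac{iwtz-w^2t^2V/2}{N}+O(N^{-2}),
\]
where we used $\Tr[\alpha H]=z/\sqrt N$ and $\theta^3=N^{-2}$. Hence $\chi_w=1+O(1/N)$ and $\chi_w^N=e^{iwtz-w^2t^2V/2}+O(1/N)$.

Next, let $A_{uv}\coloneqq\frac i2(uH\gamma+v\gamma H)$. This equals $uK$ if $v=-u$, and $iwJ$ if $u=v=w$. Both $\theta^2$ and $\theta\norm{\alpha-\gamma}_1$ are at most $1/N$. Therefore $X_{uv}=\alpha+\theta A_{uv}+O(1/N)$, and Eq.~\eqref{eq:feedback} gives
\[
\chi_w^{-1}\,\mathcal R_s(X_{uv})=\alpha+\theta(A_{uv}-sY)+O(1/N).
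\]
The left-hand side has trace one. It is thus of the form $\alpha+W/\sqrt N$, with $W$ traceless and $W=t(A_{uv}-sY)+O(N^{-1/2})$. By Eq.~\eqref{eq:lip}, Eq.~\eqref{eq:eight} becomes
\begin{equation}
\Psi_a(\alpha^{\otimes N})
=\frac14\sum_{s,u=\pm1}E\bigl(t(uK-sY)\bigr)
+\frac14\sum_{s,w=\pm1}(-isw)\,e^{iwtz-t^2V/2}\,E\bigl(t(iwJ-sY)\bigr)+O(N^{-1/2}).
\label{eq:twosums}
\end{equation}

We expand both sums to second order in $t$, using Eq.~\eqref{eq:taylor}. Since $t$ and $t|z|$ are $O(N^{-1/8})$, the remainders are $O(N^{-3/8})$. The first sum, with its prefactor, gives
\[
E_0+\frac{t^2}{2}\bigl[E_2(K,K)+E_2(Y,Y)\bigr].
\]
In the second sum, only the part of $e^{iwtz-t^2V/2}E(t(iwJ-sY))$ that is odd in both $s$ and $w$ survives. To second order, this part is $-isw\,t^2[zE_1(Y)+E_2(J,Y)]$. The second sum, with its prefactor, therefore gives $-t^2[zE_1(Y)+E_2(J,Y)]$. Altogether,
\[
\Psi_a(\alpha^{\otimes N})=E_0-t^2\Tr[H_aZ]\,E_1(Y_a)
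+\frac{t^2}{2}\bigl[E_2(K_a,K_a)+E_2(Y_a,Y_a)-2E_2(J_a,Y_a)\bigr]+O(N^{-3/8}).
\]
Averaging over $a$ and applying Eqs.~\eqref{eq:drift} and~\eqref{eq:balance}, we find $\Psi(\alpha^{\otimes N})=E_0-(t^2/g)E_1(Z)+O(N^{-3/8})$. By Eq.~\eqref{eq:taylor}, the first two terms differ from $E(-t^2Z/g)$ by $O(t^4\norm Z_2^2)=O(N^{-7/12})$. We conclude that
\begin{equation}
\Psi(\alpha^{\otimes N})=\Bigl(\gamma+\bigl(1-t^2/g\bigr)(\alpha-\gamma)\Bigr)^{\otimes N}+O(N^{-3/8}),
\label{eq:round}
\end{equation}
uniformly over all states with $\norm{\alpha-\gamma}_1\le N^{-11/24}$.

\step{Step 5: iteration.}
Let $M\coloneqq\ceil{gt^{-2}\ln N}=O(N^{1/3}\log N)$ and $\alpha_i\coloneqq\gamma+(1-t^2/g)^i(\alpha-\gamma)$. Every $\alpha_i$ is a state to which Eq.~\eqref{eq:round} applies. Since $\Psi$ is a channel, the errors of successive rounds add:
\[
\norm{\Psi^M(\alpha^{\otimes N})-\alpha_M^{\otimes N}}_1
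\le\sum_{i=0}^{M-1}\norm{\Psi(\alpha_i^{\otimes N})-\alpha_{i+1}^{\otimes N}}_1
=O(N^{-1/24}\log N).
\]
Furthermore, $(1-t^2/g)^M\le1/N$, so $\|\alpha_M^{\otimes N}-\gamma^{\otimes N}\|_1\le N\norm{\alpha_M-\gamma}_1\le N^{-11/24}$. The channel $\Psi^M$ thus has the required accuracy.

\step{Step 6: implementation by distant parties.}
To perform the measurement, party $1$ prepares a pointer qubit in $(\ket0+\ket1)/\sqrt2$. Let $\mathsf Y$ be the Pauli $y$ operator on this qubit. Applying $\exp(itS\otimes\mathsf Y/2)$ and measuring the pointer gives the Kraus operators $\cos(\pi/4-tS/2)=C_{+1}$ and $\sin(\pi/4-tS/2)=C_{-1}$. This unitary equals $e^{i\xi A}$, where
\[
A\coloneqq\frac1N\sum_{j=1}^Nh_j,\qquad h_j\coloneqq\frac{H_a^{(j)}\otimes\mathsf Y}{\norm{H_a}},\qquad\xi\coloneqq\frac{t\sqrt N\norm{H_a}}{2}=O(N^{1/3}).
\]
Using one more qubit of party $1$, dilate $h_j$ to the unitary
\[
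U_j\coloneqq\begin{pmatrix}h_j&\sqrt{\id-h_j^2}\\ \sqrt{\id-h_j^2}&-h_j\end{pmatrix}.
\]
Conjugate the query $\sum_j\ketbra j\otimes U_j$ by a local unitary that prepares the uniform superposition of indices. The result is a unitary whose $\ket0$-block is $A$. Each controlled use of it or of its inverse takes one query. By (R2) with $\varepsilon=N^{-2}$, the measurement can be implemented up to error $O(1/N)$ with $O(N^{1/3})$ queries. By Eq.~\eqref{eq:query}, the $M$ measurements together cost $O(N^{2/3}\log^2N)$ stars and add an error $O(M/N)$.

The total number of replacements is binomial with mean $MN\kappa\theta=\Theta(N^{2/3}\log N)$. We stop replacing once twice this mean is reached. By Chebyshev's inequality, this adds an error $O(N^{-2/3})$. The replacements then cost $O(N^{2/3}\log N)$ stars, and the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:repair} of the main text}

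Let $\gamma\coloneqq(1-\eta)\beta+\eta\,\id/D$. This state has full rank, and $T(\gamma,\beta)\le\eta$. Put $N_0\coloneqq\ceil{N^{23/24}}$ and $N'\coloneqq N-N_0$. For large $N$, the protocol $\mathcal P_N$ is as follows.
\begin{enumerate}
\item Use local tomography on $N_0$ copies to obtain an estimate $\hat\alpha$. Replace these copies by $\beta$.
\item Choose $G,\tau$ by Lemma~\ref{lem:exists}, so that $\mathcal F_{G,\tau}(\hat\alpha)=\gamma$. Apply this filter to the other $N'$ copies, using Lemma~\ref{lem:filter} with parameter $4\eta$.
\item Apply the erasure protocol $\mathcal E_{N'}$ for $\gamma$.
\item Apply the filter of Lemma~\ref{lem:exists} that sends $\gamma$ to $\beta$, using Lemma~\ref{lem:filter} with parameter $\eta$.
\end{enumerate}
The cost is at most $(4^{1/3}+1)c_1\eta^{1/3}N\log D+o(N)$. With $c\coloneqq3c_1$, this is below $c\,\eta^{1/3}N\log D$ once $N$ is large in terms of $\beta$ and $\eta$. For smaller $N$ the parties do nothing.

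Let $\alpha\in B_\eta(\beta)$. By Eq.~\eqref{eq:tomo} and Markov's inequality, $\norm{\hat\alpha-\alpha}_1\le N^{-11/24}$ except with probability $O(N^{-1/24})$. Condition on such an estimate. The unmeasured copies are still in the state $\alpha^{\otimes N'}$. For large $N$ we have $T(\hat\alpha,\alpha)\le\eta$ and $T(\hat\alpha,\gamma)\le3\eta$, whence
\[
\Tr[(\id-G^2)\alpha]\le\Tr[(\id-G^2)\hat\alpha]+T(\hat\alpha,\alpha)\le4\eta .
\]
So the second operation produces $\mathcal F_{G,\tau}(\alpha)^{\otimes N'}$ up to an error $o(1)$. By contractivity,
\[
\norm{\mathcal F_{G,\tau}(\alpha)-\gamma}_1=\norm{\mathcal F_{G,\tau}(\alpha-\hat\alpha)}_1\le N^{-11/24}\le(N')^{-11/24}.
\]
By Lemma~\ref{lem:erasure}, the third operation produces $\gamma^{\otimes N'}$ up to an error $o(1)$. The fourth then produces $\beta^{\otimes N'}$ up to an error $o(1)$. These errors are uniform in $\alpha$ and $\hat\alpha$, and averaging over $\hat\alpha$ completes the proof. \qed

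\section{Local robustness}

Fix the target $\sigma$, of total dimension $D$. We divide the parties into \emph{groups}. If $\sigma$ is mixed, all parties form one group. If $\sigma$ is pure, we split it into tensor factors on disjoint sets of parties for as long as this is possible. This gives $\sigma=\bigotimes_C\sigma_C$, where each $\sigma_C$ is entangled across every cut of its group $C$. In both cases, let $\Omega$ be the state consisting of one star within each group, centered at its first member. Groups with a single party contribute nothing to $\Omega$.

\begin{lemma}[Supply of entanglement]
\label{lem:supply}
If $(\rho,\sigma)$ is admissible and $R(\rho\to\sigma)>0$, then for every $\varepsilon>0$ there are $k'\ge1$ and an LOCC map $\Theta$ such that $T(\Theta(\rho^{\otimes k'}),\Omega)<\varepsilon$.
\end{lemma}

\begin{proof}
If $\rho$ is distillable, produce the ebits of $\Omega$ one at a time from separate copies. Otherwise $\sigma$ is distillable or pure. Then finitely many copies of $\sigma$ yield $\Omega$ to any accuracy, by definition in the first case and by (R4), applied within each group, in the second. Since $R(\rho\to\sigma)>0$, these copies of $\sigma$ can be obtained from $\rho$ to any accuracy.
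\end{proof}

A \emph{recipe} is a tuple $a=(k,k',\ell,\eta,\Gamma,\Theta)$. Here $k,k',\ell$ are positive integers and $\eta\in(0,1/8]$. The LOCC map $\Gamma$ sends $k$ input systems to $\ell$ target systems, and the LOCC map $\Theta$ sends $k'$ input systems to the system of $\Omega$. With $c$ from Theorem~\ref{thm:repair} and $r_0$ from (R3), define the rate and the deviation of the recipe by
\begin{equation}
q_a\coloneqq\Bigl(\frac k\ell+2ck'\eta^{1/3}\log D\Bigr)^{-1},
\qquad
f_a(\rho)\coloneqq\max\Bigl\{\frac{T(\Gamma(\rho^{\otimes k}),\sigma^{\otimes\ell})}{\eta},\ \frac{T(\Theta(\rho^{\otimes k'}),\Omega)}{r_0}\Bigr\}.
\label{eq:recipe}
\end{equation}
The function $f_a$ is Lipschitz continuous in trace distance.

\begin{lemma}[Every recipe is robust]
\label{lem:recipe}
For each recipe $a$ there are integers $L_a(n)$ with $L_a(n)/n\to q_a$, and LOCC maps $\Lambda_n^a$, such that
\[
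\varepsilon_a(n)\coloneqq\sup_{\rho:\,f_a(\rho)<1}T\bigl(\Lambda_n^a(\rho^{\otimes n}),\sigma^{\otimes L_a(n)}\bigr)\longrightarrow0 .
\]
The supremum over an empty set is understood to be zero.
\end{lemma}

\begin{proof}
Let $e\coloneqq c\,\eta^{1/3}\ell\log D$, and let $N$ be the largest integer with $kN+2k'\ceil{eN}\le n$. Set $L_a(n)\coloneqq\ell N$. Then $L_a(n)/n\to\ell/(k+2k'e)=q_a$. Suppose that $f_a(\rho)<1$. All errors below tend to zero uniformly over such $\rho$.

Apply $\Theta$ to $2\ceil{eN}$ blocks of $k'$ copies. On the two qubits of each ebit of $\Omega$, this gives independent copies of a state in $B_{r_0}(\Phi_2)$. Apply (R3) separately for each of these ebits. By Eq.~\eqref{eq:marginals}, the joint output approaches $\Omega^{\otimes\ceil{eN}}$.

Apply $\Gamma$ to $N$ further blocks of $k$ copies. This gives a state $\alpha^{\otimes N}$ with $\alpha\in B_\eta(\sigma^{\otimes\ell})$, independent of the distilled stars. If $\sigma$ is mixed, apply Theorem~\ref{thm:repair} with $\beta=\sigma^{\otimes\ell}$. The dimension is $D^\ell$, so the cost is $eN$, and the output approaches $\sigma^{\otimes\ell N}$.

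If $\sigma$ is pure, each group $C$ with at least two parties applies Theorem~\ref{thm:repair} to its own systems, with $\beta=\sigma_C^{\otimes\ell}$. The marginal of $\alpha$ on $C$ lies in $B_\eta(\beta)$, and the cost is at most $eN$. A group with one party prepares its factor locally. The output marginal of every group then approaches the pure state $\sigma_C^{\otimes\ell N}$, and Eq.~\eqref{eq:marginals} gives the claim.
\end{proof}

\begin{lemma}[Recipes reach the optimal rate]
\label{lem:cover}
If $(\rho,\sigma)$ is admissible and $0<R<R(\rho\to\sigma)$, there is a recipe $a$ with rational $\eta$ such that $q_a>R$ and $f_a(\rho)<1/4$.
\end{lemma}

\begin{proof}
The order of the choices matters. Fix $R'$ with $R<R'<R(\rho\to\sigma)$. First choose $k'$ and $\Theta$ by Lemma~\ref{lem:supply}, with $\varepsilon=r_0/4$. Next choose a rational $\eta\in(0,1/8]$ so small that
\[
\frac1{R'}+2ck'\eta^{1/3}\log D<\frac1R .
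\]
Finally, since the rate $R'$ is achievable for $\rho$, there are $k$ and $\Gamma$ such that $T(\Gamma(\rho^{\otimes k}),\sigma^{\otimes\ell})<\eta/4$, where $\ell=\ceil{R'k}$. As $k/\ell\le1/R'$, both claims follow from Eq.~\eqref{eq:recipe}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
Take the recipe of Lemma~\ref{lem:cover}. By continuity, $f_a<1$ on some ball $B_r(\rho)$. Lemma~\ref{lem:recipe}, followed by discarding surplus outputs, gives $\hat R(B_r(\rho)\to\sigma)\ge q_a>R$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} of the main text}

We follow the menu argument of Ref.~\cite{TMGL}, with tomography of the input replaced by tests of the recipes.

\step{Step 1: a countable menu.}
The states on a separable Hilbert space form a separable metric space under the trace distance. In such a space, every family of open sets has a countable subfamily with the same union. For each $(k,k',\ell,\eta)$ with $\eta$ rational, apply this fact to the open sets $\{\rho:f_a(\rho)<1/4\}$ obtained by varying $\Gamma$ and $\Theta$. List all the selected recipes as $a_1,a_2,\dots$, adding arbitrary recipes if there are only finitely many. The rate $q_a$ depends only on $(k,k',\ell,\eta)$. So Lemma~\ref{lem:cover} implies the following.
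\begin{equation}
\text{If $(\rho,\sigma)$ is admissible and $0<R<R(\rho\to\sigma)$, then $q_{a_i}>R$ and $f_{a_i}(\rho)<1/4$ for some $i$.}
\label{eq:menu}
\end{equation}

\step{Step 2: testing finitely many recipes.}
The number $f_a(\rho)$ is determined by the finite-dimensional states $\Gamma(\rho^{\otimes k})$ and $\Theta(\rho^{\otimes k'})$, which the parties can prepare and estimate by LOCC. By Eq.~\eqref{eq:tomo} and a union bound, for every $M\ge1$ there is a number $t_M$, independent of $\rho$, such that $t_M$ input copies yield estimates $\hat f_1,\dots,\hat f_M$ with
\begin{equation}
\Pr\Bigl[\,|\hat f_i-f_{a_i}(\rho)|\le\tfrac14\ \text{ for all }i\le M\Bigr]\ge1-\frac1M .
\label{eq:test}
\end{equation}
By Lemma~\ref{lem:recipe}, we can choose integers $n_1<n_2<\cdots$ such that
\begin{equation}
n_M\ge Mt_M,\qquad\varepsilon_{a_i}(n-t_M)\le\frac1M\quad\text{for all }i\le M\text{ and }n\ge n_M .
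\label{eq:schedule}
\end{equation}
For $n\ge n_1$, let $M=M(n)$ be the largest index with $n_M\le n$. Then $M(n)\to\infty$ and $t_{M(n)}/n\to0$.

\step{Step 3: the protocol.}
For $n<n_1$, the protocol $\mathcal U_n$ announces $L=0$. Otherwise the parties spend $t_M$ copies on the test, and they accept each index $i\le M$ with $\hat f_i<1/2$. If no index is accepted, they announce $L=0$. If some are, they choose an accepted $i$ that maximizes $L_{a_i}(n-t_M)$, announce this value as $L$, and apply $\Lambda^{a_i}_{n-t_M}$ to the remaining copies.

\step{Step 4: error and yield.}
Conditioned on any test result, the remaining copies are in the state $\rho^{\otimes(n-t_M)}$. On the event in Eq.~\eqref{eq:test}, every accepted index satisfies $f_{a_i}(\rho)<3/4$. The conditional error is then at most $1/M$ by Eq.~\eqref{eq:schedule}, and an empty output has no error. Forgetting all data except $L$ cannot increase the average error, by convexity of the trace distance. Hence, for every $\rho$,
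\[
\mathbb E\,T\bigl(\omega_L,\sigma^{\otimes L}\bigr)\le\frac2{M(n)} .
\]
This proves (i).

On the same event, every $i\le M$ with $f_{a_i}(\rho)<1/4$ is accepted. If $q_{a_i}>R$, then $i\le M(n)$ and $L_{a_i}(n-t_{M(n)})\ge Rn$ for all $n$ beyond a threshold that depends only on $i$ and $R$. For these $n$,
\begin{equation}
\Pr[L\ge Rn]\ge1-\frac1{M(n)}\qquad\text{for all $\rho$ with }f_{a_i}(\rho)<1/4 .
\label{eq:yield}
\end{equation}
Together with statement~\eqref{eq:menu}, this proves (ii) for $R>0$. The case $R\le0$ is trivial. \qed

\section{Proofs of Theorem~\ref{thm:family} and Corollary~\ref{cor:yield} of the main text}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
By Lemma~\ref{lem:robust}, the function $R(\,\cdot\to\sigma)$ is lower semicontinuous on the compact set $\bar\XX$. It therefore attains a minimum $R_*\in[0,\infty]$ there.

\step{Upper bound.}
For a fixed $n$ and a fixed channel, the error in Eq.~\eqref{eq:rate} is continuous in $\rho$. Its suprema over $\XX$ and over $\bar\XX$ are thus equal. Every rate achievable for $\XX$ is then achievable for each $\rho\in\bar\XX$, so $\hat R(\XX\to\sigma)\le R_*$.

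\step{Lower bound.}
We may assume $R_*>0$. Let $0<R<R_*$. By statement~\eqref{eq:menu}, the open sets $\{\rho:f_{a_i}(\rho)<1/4\}$ with $q_{a_i}>R$ cover $\bar\XX$, and by compactness finitely many of them suffice. So the bound~\eqref{eq:yield} holds simultaneously for all $\rho\in\bar\XX$ once $n$ is large. Run $\mathcal U_n$ and keep the first $\ceil{Rn}$ outputs, or prepare a product state if there are too few. The error is at most $3/M(n)$ on all of $\bar\XX$. Hence $\hat R(\XX\to\sigma)\ge R$, and we let $R$ increase to $R_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:yield}]
The pair $(\sigma,\sigma)$ is admissible, and $R(\sigma\to\sigma)\ge1$. By Lemma~\ref{lem:supply}, there are $k'$ and $\Theta$ with $T(\Theta(\sigma^{\otimes k'}),\Omega)<r_0/2$. Let $\eta_0\coloneqq\min\{1/8,\,r_0/(2k')\}$. For $\eta\le\eta_0$, consider the recipe $a=(1,k',1,\eta,\mathrm{id},\Theta)$. Every $\rho\in B_\eta(\sigma)$ satisfies $T(\Theta(\rho^{\otimes k'}),\Omega)<r_0/2+k'\eta\le r_0$, and so $f_a(\rho)<1$. Lemma~\ref{lem:recipe} gives
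\[
\hat R(B_\eta(\sigma)\to\sigma)\ge\frac1{1+2ck'\eta^{1/3}\log D}\ge1-2ck'\eta^{1/3}\log D .
\]
Take $c_\sigma\coloneqq\max\{2ck'\log D,\,\eta_0^{-1/3}\}$. For $\eta>\eta_0$ the claimed lower bound is then negative, so it holds trivially.
\end{proof}

\end{document}
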